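# Alternating Between Randomization and Computation Yields a Strict Hierarchy of Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often a probabilistic program must alternate between drawing random values and computing with them. A *round* is an almost-surely terminating sampler followed by an ordinary program. We consider programs without non-determinism, started on a fixed input, up to equality of output subdistributions. For every $r$ we characterize the programs that can be rewritten into $r$ rounds, in terms of Kolmogorov complexity and the $(r-1)$-fold iterate of the busy beaver function. The resulting hierarchy is strict. Finitely many rounds on every run suffice if and only if the termination probability is not Martin-Löf random. Deciding whether $r$ rounds suffice is $\Sigma^0_3$-complete, and deciding whether finitely many rounds on every run suffice is $\Pi^0_3$-complete.

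## 1 Introduction

A probabilistic program may interleave coin tosses and deterministic steps in any way. If its running time is bounded, all coins can be tossed in advance. In general, however, the number of coins needed next may be the result of a computation that possibly never ends.

Kaminski and Katoen [6] proved that almost-sure termination and exact expected outcomes are $\Pi^0_2$-complete. The programs in their hardness proofs draw one or two geometric variables and then run deterministically. They suggested that this might point to a normal form that separates randomization from computation [6, Remark 1 and Conclusion].

This paper poses the quantitative question behind that suggestion: *how many alternations between randomization and computation does a given program need?* We count rounds, each consisting of an almost-surely terminating sampler and an ordinary program that may diverge. Throughout, programs have no non-determinism and start from a fixed valuation, and a rewriting must preserve the probability of every output exactly.

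Later work classified further termination problems [7] and introduced a different normal form, tailored to positive almost-sure termination [10]. To our knowledge, the number of alternations has not been studied.

The closest results concern individual real numbers. Hertling and Janicki [4] showed that the *reordered computable* numbers of [5] are the lower semicomputable numbers that are not *strongly Kurtz random* in the sense of Stephan and Wu [12]. The case of one round and one possible output in our characterization is in substance their theorem. We also reuse their technique of accelerating an approximation until its prefixes are compressible. Brodhead, Downey and Ng [2] studied randomness tests with finite components, with and without a computable bound on their size. Bienvenu and Shen [1] give criteria for the randomness of the sum of a series. Our *cores* and our count of *heavy outputs* are quantitative variants of the conditions in their Theorems 12 and 13.

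We establish the following results for a program with output subdistribution $\mu$ and termination probability $\alpha$. Let $K$ be prefix-free complexity and $B$ the busy beaver function. The program can be rewritten into $r$ rounds if and only if both
$$\min\{n \mid K(\alpha{\restriction}n)\le n-m\}\qquad\text{and}\qquad \big|\{x\mid \mu(x)>2^{-m-K(x)}\}\big|$$
are at most $B^{r-1}(g(m))$, for some computable $g$ and all $m$ (Theorem 1). It can be rewritten so that every run has finitely many rounds if and only if $\alpha$ is not Martin-Löf random (Theorem 2). It can be brought into the schema of [6], with any finite number of geometric variables, if and only if $K(\alpha{\restriction}n)=O(\log n)$ and only polynomially many outputs have probability at least $2^{-n}$ (Theorem 3). All these classes already differ in their termination probabilities (Theorem 4). Their membership problems are complete at the third level of the arithmetical hierarchy (Theorem 5).

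The suggested normal form does exist if only an expected outcome is to be preserved (Remark 1). If the termination probability is to be preserved, it fails, even with arbitrary samplers and any finite number of rounds.

## 2 Preliminaries

For $a\in(0,1]$, the *prefix* $a{\restriction}n$ consists of the first $n$ digits of the binary expansion of $a$ that has infinitely many ones. We put $0{\restriction}n=0^n$. The numbers with prefix $\sigma$ form a right-closed interval of length $2^{-|\sigma|}$, the *cell* of $\sigma$. A non-decreasing sequence in $[0,1]$ eventually has every prefix of its limit, and it never regains a prefix that it has lost.

A number or function is *lower semicomputable* if it is the pointwise limit of a computable non-decreasing rational approximation. We identify strings with natural numbers and use these standard facts about prefix-free complexity [3]:

- **(K1)** The relation $K(x)\le n$ is recursively enumerable (r.e.), and $\sum_x2^{-K(x)}\le1$.
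- **(K2)** If $\nu\ge0$ is lower semicomputable and $\sum_x\nu(x)<\infty$, then there is $c\in\mathbb N$ with $\nu(x)\le2^{c-K(x)}$ for all $x$.
- **(K3)** A number $\alpha\in[0,1]$ is Martin-Löf random iff there is $m$ with $K(\alpha{\restriction}n)>n-m$ for all $n$.

Next we fix the scale on which growth is measured. Let $(\varphi_e)$ be a standard numbering of the partial computable functions with $\varphi_0$ total. Put $\psi(\langle e,x\rangle)=\varphi_e(x)$, where $\langle\cdot,\cdot\rangle$ is Cantor's pairing function.

**Definition 1 (Busy Beaver Classes).** Let $B(n)=\max\{\psi(y)\mid y\le n,\ \psi(y)\text{ defined}\}$, and let $B^j$ be the $j$-fold iterate of $B$. The **class $\mathcal B_j$** consists of all $f\colon\mathbb N\to\mathbb N$ with $f\le B^j\circ g$ for some total computable $g$.

The function $B$ is non-decreasing and lower semicomputable, and it eventually exceeds every computable function. The class $\mathcal B_0$ consists of the computably bounded functions. Each $\mathcal B_j$ is closed under maxima and under computable substitutions in the argument. We need two more closure properties:

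**Lemma 1.** *Let $f\in\mathcal B_j$, let $\theta$ be a partial computable function of two arguments, and put*
$$f_\theta(m)=\max\big(\{0\}\cup\{\theta(m,x)\mid x\le f(m),\ \theta(m,x)\text{ defined}\}\big).$$
*(a) If $\theta$ is total, then $f_\theta\in\mathcal B_j$. (b) In any case, $f_\theta\in\mathcal B_{j+1}$.*

**Proof:** For $j=0$, (a) is clear.

Claim (a) for $j$ implies (b) for $j$. Indeed, $\theta=\psi\circ h$ for a total computable $h$, so $f_\theta\le B\circ f_h$.

Claim (b) for $j$ implies (a) for $j+1$. Let $f\le B\circ f'$ with $f'\in\mathcal B_j$, and let $\theta$ be total. Then $\theta'(m,y)=\max\{\theta(m,x)\mid x\le\psi(y)\}$ is partial computable, and $f_\theta\le f'_{\theta'}\in\mathcal B_{j+1}$. ∎

## 3 Probabilistic Programs and Separated Forms

We use the language and semantics of [6]. Programs are built from assignments, concatenation, while-loops and probabilistic choices $\{P_1\}\,[p]\,\{P_2\}$ with rational $p$. A run records its choices as a string over $\{L,R\}$. Programs without probabilistic choices are *ordinary*, and they are Turing complete.

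Programs start in the all-zero valuation. The *output* is the final value of a designated variable, coded as a natural number. Let $\mu_P(x)$ be the probability that $P$ terminates with output $x$, so that $\Pr_P(\downarrow)=\sum_x\mu_P(x)$. Programs $P$ and $P'$ are *equivalent* if $\mu_P=\mu_{P'}$. We write $i:=\mathsf{Geo}$ for the loop from [6] that sets $i$ to $n\in\mathbb N$ with probability $2^{-n-1}$.

**Definition 2 (Separated Forms).** A **sampler** is a program that terminates almost surely from every valuation. Let $S,S_j$ be samplers and $Q,Q_j$ ordinary programs.

1. A **geometric program** has the form $i_1:=\mathsf{Geo};\ \dots;\ i_k:=\mathsf{Geo};\ Q$.
2. An **$r$-round program**, for $r\ge1$, has the form $S_1;Q_1;\dots;S_r;Q_r$.
3. A **finitary program** is a loop $\mathtt{WHILE}\,(G)\,\{S;Q\}$ whose body no run enters infinitely often. A run may still stay inside $S$ or $Q$ forever.

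The sets $\mathcal{GEO}$, $\mathcal{SEP}_r$ and $\mathcal{FIN}$ consist of the programs equivalent to one of the respective form. We put $\mathcal{SEP}=\bigcup_r\mathcal{SEP}_r$.

Adding idle rounds or a round counter shows
$$\mathcal{GEO}\subseteq\mathcal{SEP}_1\subseteq\mathcal{SEP}_2\subseteq\dots\subseteq\mathcal{SEP}\subseteq\mathcal{FIN}.$$
Our impossibility results hold for all samplers. The samplers we construct only evaluate total computable functions and draw from geometric or finite rational distributions, the latter by rejection sampling.

**Remark 1.** One geometric variable suffices to preserve the expected outcome of a variable $v$. By definition, that outcome is a sum $\sum_iq_i$ of a computable sequence of non-negative rationals. The program $i:=\mathsf{Geo};\ v:=2^{i+1}q_i$ has the same expected outcome. This is the rescaling used in the reductions of [6].

To describe output subdistributions independently of programs, we use series:

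**Definition 3 (Presentations).** A **presentation** of $\mu$ is a computable sequence of *terms* $(x_t,d_t)_{t\in\mathbb N}$, with rational *weights* $d_t\ge0$, such that $\sum_td_t\le1$ and $\mu(x)=\sum_{t:\,x_t=x}d_t$. We write
$$\mu^{[s]}(x)=\sum_{t<s,\ x_t=x}d_t,\qquad a_s=\sum_{t<s}d_t,\qquad\alpha=\sum_td_t .$$

Listing the terminating runs of $P$, padded with terms of weight zero, gives a presentation of $\mu_P$. The converse follows from the familiar method of comparing a uniform random number lazily with the partial sums:

**Lemma 2.** *From a presentation of $\mu$ one can compute a program $\mathtt{WHILE}\,(G)\,\{S;Q\}$, with $S$ a sampler and $Q$ ordinary, that has output subdistribution $\mu$ and almost surely enters its body only finitely often.*

**Proof:** The program stores an interval $J$, initially $(0,1]$. The sampler replaces $J$ by a random half. Then $Q$ searches for the least $t$ with $a_{t+1}>\inf J$, and it ends the loop with output $x_t$ if $J\subseteq(a_t,a_{t+1}]$.

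View the successive intervals as the cells of a uniform random number $X$. If $a_t<X<a_{t+1}$, the program outputs $x_t$ after finitely many iterations. If $X>\alpha$, there is no output, and the search diverges as soon as $\inf J\ge\alpha$. Only countably many values of $X$ remain. ∎

So finitely many rounds on *almost every* run are always enough. A finitary program has finitely many rounds on *every* run.

## 4 Rounds and Cores

In this section we translate the number of rounds into a property of presentations.

**Definition 4 (Cores).** **Cores** for a presentation are finite sets $F_0,F_1,\dots\subseteq\mathbb N$ such that "$t\in F_m$" is decidable in $(t,m)$ and
$$\sum_{t\notin F_m}d_t\le2^{-m}\quad\text{for all }m.$$
Their **size** is the function $m\mapsto|F_m|$, which need not be computable.

**Lemma 3.** *If $P\in\mathcal{FIN}$, then $\mu_P$ has a presentation with cores. If $P\in\mathcal{SEP}_r$, then it has one with cores of size in $\mathcal B_{r-1}$.*

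**Proof:** We may assume that $P$ itself is finitary or has $r$ rounds. A *history* is a tuple $(w_1,\dots,w_j)$, $j\ge0$, such that some run completes $j$ samplers and makes the choices $w_l$ in the $l$-th of them.

For a history $h$ of length $j$, define a finite set $A_m(h)$ by the following partial algorithm. Continue the run until the next sampler starts, if it ever does. Then enumerate the terminating choice strings of that sampler until their total probability is at least $1-2^{-m-j-1}$. This enumeration ends because the sampler terminates almost surely. Call $(w_1,\dots,w_j)$ *$m$-central* if $w_{l+1}\in A_m(w_1,\dots,w_l)$ for all $l<j$.

Present $\mu_P$ by its terminating runs, each of which is determined by its complete history. Let $F_m$ index those whose history is $m$-central. This is decidable, because along a terminating run all required sets $A_m(h)$ are defined. A run first leaves the central histories in round $j+1$ with probability at most $2^{-m-j-1}$. Hence the weight outside $F_m$ is at most $2^{-m}$.

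The $m$-central histories form a finitely branching tree. An infinite path would be a run with infinitely many rounds. By König's lemma the tree is finite, and so is $F_m$.

Now let $P$ have $r$ rounds. Code tuples by natural numbers, and let $c_j(m)$ be the largest code of an $m$-central history of length $j$, or $0$ if there is none. The first sampler starts immediately, so $c_1$ is computable. For the code $y$ of a history $h$, let $\theta(m,y)$ be the largest code of an extension of $h$ by an element of $A_m(h)$. This gives a partial computable $\theta$ with $c_{j+1}\le(c_j)_\theta$. Lemma 1 yields $c_r+1\in\mathcal B_{r-1}$, and $|F_m|\le c_r(m)+1$. ∎

For the converse we must sample from a finite list whose length is known only through iterates of $B$. We do so by removing one iterate in each round.

**Definition 5 (Streams).** A **$j$-stream** is a finite list of items, given by an enumeration algorithm that need not signal the end of the list. Each item has an output, a positive rational weight and an *address* $(e_1,\dots,e_j)\in\mathbb N^j$. We require that:

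- the weights sum to at most $1$,
- the addresses are pairwise distinct, and
- in each address, $\psi(e_l)$ is defined and $e_{l+1}\le\psi(e_l)$ for $1\le l<j$.

For $j\ge1$, a **bound** of the stream is a number $n$ with $e_1\le n$ for all items.

**Lemma 4.** *For every $j$ there is a program $\mathit{Serve}_j$, ordinary if $j=0$ and with $j$ rounds otherwise, with the following property. Give it a $j$-stream, a bound if $j\ge1$, and an independent random number $u\ge1$ with $\Pr(u=i)=2^{-i}$. Then it outputs each $x$ with probability $2^{-j}$ times the total weight of the items with output $x$.*

**Proof:** A $0$-stream has at most one item. $\mathit{Serve}_0$ waits for it and returns its output if the $u$-th binary digit of its weight $w$ is $1$. This has probability $w$. Otherwise it diverges.

Let $j\ge1$, let $n$ be the bound, and put $N=n+1$. Group the items by $e_1$. As the items appear, pack each group into its own *bins* of capacity $1/N$. Split an item if it does not fit. Open a bin only when there is weight to place and all earlier bins of that group are full. At most $N$ bins become full, and each of the at most $N$ groups has at most one other bin. So at most $2N$ bins are ever opened.

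The first sampler draws $k$ uniformly from $\{1,\dots,2N\}$. The ordinary part waits, possibly forever, for the $k$-th bin to be opened. Multiply the weights in this bin by $N$ and delete the common component $e_1$ from its addresses. Each item has at most one fragment in the bin, so the result is a $(j-1)$-stream. An enumeration algorithm for it can be computed. If $j\ge2$, the ordinary part also computes the bound $\psi(e_1)$. The program continues with $\mathit{Serve}_{j-1}$ and the same $u$.

By induction, a fragment of weight $w$ contributes probability $\frac1{2N}\cdot2^{-(j-1)}\cdot Nw=2^{-j}w$ to its output. ∎

**Lemma 5.** *If $\mu_P$ has a presentation with cores, then $P\in\mathcal{FIN}$. If their size is in $\mathcal B_{r-1}$, then $P\in\mathcal{SEP}_r$.*

**Proof:** Suppose first that $\alpha=1$. Cut the presentation where its partial sums reach $1-2^{-m}$, for $m\ge1$, splitting terms if necessary. The $m$-th piece is a finite list of weight $2^{-m}$ that is computable from $m$. A single sampler picks this piece with probability $2^{-m}$ and draws a term from it in proportion to the weights. Thus $P\in\mathcal{SEP}_1$.

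Now let $\alpha<1$. Put $\rho=0$ for the first claim and $\rho=r$ for the second. Choose $m_0$ with $2^{\rho-m_0+1}\le1-\alpha$. The finite set $F_*=F_0\cup\dots\cup F_{m_0}$ is built into the program. For $m\ge m_0$, let $L_m$ list the terms of positive weight in $F_{m+1}\setminus(F_0\cup\dots\cup F_m)$, with the new weights $2^md_t$. These sum to at most $1$. A term of positive weight lies in some core, hence in $F_*$ or in exactly one $L_m$.

The first sampler selects each $t\in F_*$ with probability $d_t$ and each list $L_m$ with probability $2^{\rho-m}$. These probabilities have a rational sum of at most $1$. With the remaining probability it instructs the ordinary part to diverge. If $t\in F_*$ is selected, the output is $x_t$. If $L_m$ is selected, it suffices to pick each of its terms with probability $2^{-\rho}2^md_t$, since the overall probability is then $d_t$.

*Finitary case.* Let $w_1,w_2,\dots$ be the weights in $L_m$. For $i=1,2,\dots$, the ordinary part waits for the $i$-th term, and the next sampler tosses a coin with success probability $w_i/(1-w_1-\dots-w_{i-1})$. On success, the program returns the output of that term. So the $i$-th term is picked with probability $w_i$. A run that selects $L_m$ has at most $|L_m|+1$ rounds, so the program is finitary.

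*Case of $r$ rounds.* Choose a computable $g$ with $|L_m|\le B^{r-1}(g(m))$. When the $i$-th term of $L_m$ appears, search for an address with
$$e_1\le g(m),\qquad e_{l+1}\le\psi(e_l)\quad(1\le l<r),\qquad e_r=i.$$
One exists: for $l<r$, take $e_l\le B^{l-1}(g(m))$ with $\psi(e_l)=B^l(g(m))$. This turns $L_m$ into an $r$-stream with bound $g(m)$, uniformly in $m$. Run $\mathit{Serve}_r$ on it. The initial selection, the computation of $g(m)$ and the drawing of $u$ are absorbed into its first sampler, so there are $r$ rounds in total. ∎

## 5 Characterizing the Number of Rounds

The size of cores depends on the presentation. We now replace it by two functions that depend only on the output subdistribution.

**Definition 6 (Compression Delay and Heavy Outputs).** For $\mu$ with total mass $\alpha$, define, with values in $\mathbb N\cup\{\infty\}$,
$$D_\alpha(m)=\min\{n\mid K(\alpha{\restriction}n)\le n-m\},\qquad H_\mu(m)=\big|\{x\mid\mu(x)>2^{-m-K(x)}\}\big|.$$

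So $D_\alpha(m)$ is the number of digits of $\alpha$ needed before $m$ bits can be saved by compression. By (K3), $D_\alpha$ is finite everywhere iff $\alpha$ is not Martin-Löf random. The function $H_\mu$ counts the outputs that are much more likely than their complexity suggests.

**Lemma 6.** *If $\mu$ has a presentation with cores $(F_m)$, then there is $c$ such that for all $m$,*
$$D_\alpha(m)\le2(m+c)+|F_{2(m+c)}|\qquad\text{and}\qquad H_\mu(m)\le|F_{2(m+c)}|.$$

**Proof:** Put $k_m(s)=|F_m\cap[0,s)|$ and consider the uniformly r.e. sets
$$U_m=\{a_s{\restriction}(m+k_m(s))\mid s\in\mathbb N\}.$$
The set $U_m$ contains the prefix of $\alpha$ of length $m+|F_m|$.

Fix $m$. The numbers $a_s$ with $k_m(s)=k$ span an interval of some length $\lambda_k$. Only terms outside $F_m$ contribute to these lengths, so $\sum_k\lambda_k\le2^{-m}$. The cells of length $2^{-m-k}$ that meet the $k$-th interval have total length at most $\lambda_k+2\cdot2^{-m-k}$. Therefore $\sum_{\sigma\in U_m}2^{-|\sigma|}\le5\cdot2^{-m}$.

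Apply (K2) to $\nu(\sigma)=\sum_{m:\,\sigma\in U_{2m}}2^{m-|\sigma|}$, whose sum is at most $10$. For every large enough $c$ we obtain $K(\sigma)\le|\sigma|-m+c$ for all $m$ and all $\sigma\in U_{2m}$. Replacing $m$ by $m+c$ gives the first inequality.

Next, let $\nu_m(x)$ be the weight of the terms outside $F_m$ with output $x$. The function $\sum_m2^m\nu_{2m}$ is lower semicomputable with sum at most $2$. By (K2), for large enough $c$ we have $\nu_{2m}(x)\le2^{c-m-K(x)}$ for all $m$ and $x$. If no term in $F_{2(m+c)}$ has output $x$, then $\mu(x)=\nu_{2(m+c)}(x)\le2^{-m-K(x)}$. This gives the second inequality. ∎

For the converse, and again in Section 7, we associate with a lower semicomputable $b\colon\mathbb N\to\mathbb N\cup\{\infty\}$ the sets
$$V_m=\{\sigma\mid|\sigma|\le b(m),\ K(\sigma)\le|\sigma|-m\}.$$
By (K1), they are uniformly r.e. and satisfy
$$\sum_{\sigma\in V_m}2^{-|\sigma|}\le2^{-m}.\tag{1}$$
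If $b(m)$ is finite, then $|V_m|<2^{b(m)+1}$.

**Lemma 7.** *Let $\mu$ have a presentation, and let $D_\alpha$ be finite everywhere.*

*(a) Then $\mu$ has a presentation with cores.*

*(b) If $D_\alpha\in\mathcal B_j$, it has one with cores of size in $\mathcal B_{j+1}$.*

*(c) If $D_\alpha,H_\mu\in\mathcal B_j$, it has one with cores of size in $\mathcal B_j$.*

**Proof:** For (a), put $b=\infty$. For (b) and (c), choose $b=B^j\circ g$ with $g$ computable such that $b\ge D_\alpha$, and in (c) also $b\ge H_\mu$. In all cases, every $V_m$ contains a prefix of $\alpha$.

We can therefore find by search a computable sequence $0=s_0<s_1<\cdots$ such that $a_{s_t}$ has a prefix in $V_m$ whenever $m<t$. Let $\sigma_{m,t}$ be the first such prefix in the enumeration of $V_m$. The $t$-th *block* consists of the terms with index in $[s_t,s_{t+1})$. Define the uniformly decidable sets
$$T_m=\{t\mid t\le m\}\cup\{t>m\mid\sigma_{m,t}\text{ is not a prefix of }a_{s_{t+1}}\}.$$

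If $t\notin T_m$, then $(a_{s_t},a_{s_{t+1}}]$ lies in the cell of a member of $V_m$. These intervals are disjoint. By (1), the blocks outside $T_m$ have total weight at most $2^{-m}$.

A lost prefix is never regained, so $t\mapsto\sigma_{m,t}$ is injective on $T_m\cap(m,\infty)$. Fix a prefix $\tau\in V_m$ of $\alpha$. For all large $t$, the string $\sigma_{m,t}$ is enumerated no later than $\tau$. Hence $T_m$ is finite. In (b) and (c), injectivity also gives $|T_m|\le m+2^{b(m)+1}$, a bound that lies in $\mathcal B_j$ by Lemma 1(a).

*Claims (a) and (b).* The sets $F_m=\bigcup_{t\in T_m}[s_t,s_{t+1})$ are cores. Put $\theta(m,k)=s_{t+1}$, where $t$ is the $k$-th element of $T_m$. This function is partial computable, and $|F_m|\le\theta(m,|T_m|)$. So (b) follows from Lemma 1(b).

*Claim (c).* Within each block, merge the terms with equal output. This gives a new presentation, whose terms we label by pairs $(t,x)$ of a block and an output. For $t\in T_m$, search for a finite set $Y_{m,t}$ such that
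$$|Y_{m,t}|\le b(m)\qquad\text{and}\qquad\mu^{[s_{t+1}]}(x)\le2^{-m-K(x)}\ \text{ for all }x\notin Y_{m,t}.$$
This condition is r.e., since $b$ is lower semicomputable and $\mu^{[s_{t+1}]}$ has rational values and a known finite support. The set counted by $H_\mu(m)$ satisfies it, so the search succeeds.

Let $G_m$ consist of the terms $(t,x)$ with $t\in T_m$ and $x\in Y_{m,t}$. For fixed $x$, consider the terms $(t,x)\notin G_m$ with $t\in T_m$. If $t^*$ is the largest such $t$, their total weight is at most $\mu^{[s_{t^*+1}]}(x)\le2^{-m-K(x)}$. Summed over $x$, this is at most $2^{-m}$. Adding the blocks outside $T_m$, the weight outside $G_m$ is at most $2\cdot2^{-m}$.

Thus the sets $G_{m+1}$ are cores. Since $|G_m|\le b(m)\,(m+2^{b(m)+1})$, their size is in $\mathcal B_j$ by Lemma 1(a). ∎

We can now state the two main theorems. In what follows, $\mu=\mu_P$ and $\alpha=\Pr_P(\downarrow)$.

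**Theorem 1.** *For every $r\ge1$, we have $P\in\mathcal{SEP}_r$ if and only if $D_\alpha\in\mathcal B_{r-1}$ and $H_\mu\in\mathcal B_{r-1}$.*

**Proof:** Necessity follows from Lemmas 3, 6 and 1(a). Sufficiency follows from Lemmas 7(c) and 5. ∎

**Theorem 2.** *We have $P\in\mathcal{FIN}$ if and only if $\Pr_P(\downarrow)$ is not Martin-Löf random.*

**Proof:** By (K3), the second condition says that $D_\alpha$ is finite everywhere. Necessity follows from Lemmas 3 and 6. Sufficiency follows from Lemmas 7(a) and 5. ∎

The termination probability alone determines the least number of rounds up to one:

**Corollary 1.** *The termination probabilities of $r$-round programs are exactly the lower semicomputable $\alpha\in[0,1]$ with $D_\alpha\in\mathcal B_{r-1}$. Every program with such a termination probability lies in $\mathcal{SEP}_{r+1}$. It lies in $\mathcal{SEP}_r$ if it has only finitely many possible outputs.*

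**Proof:** With finitely many outputs, $H_\mu$ is bounded, so the last claim follows from Theorem 1. By Lemma 2, every lower semicomputable $\alpha\in[0,1]$ is the termination probability of a program with a single output. With Theorem 1, this gives the first claim. The second follows from Lemmas 7(b) and 5. ∎

**Remark 2.** The condition on $H_\mu$ cannot be dropped from Theorem 1. Let $P$ execute $y:=\mathsf{Geo}$, compute $\psi(y)$, and output $\langle y,z\rangle$ with $z$ uniform in $\{0,\dots,\psi(y)\}$. Its termination probability is that of a geometric program, so $D_\alpha\in\mathcal B_0$. The outputs not counted by $H_\mu(y+2)$ have total probability at most $2^{-y-2}$, which is half the probability of drawing $y$. Hence $\psi(y)<2H_\mu(y+2)$ whenever $\psi(y)$ is defined. So $H_\mu\notin\mathcal B_0$, and $P$ needs two rounds.

## 6 Characterizing the Geometric Form

We turn to the schema that appears in [6]. The construction below splits probabilities into their binary digits, an idea that goes back to Knuth and Yao [9].

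**Theorem 3.** *We have $P\in\mathcal{GEO}$ if and only if $K(\alpha{\restriction}n)=O(\log n)$ and $|\{x\mid\mu(x)\ge2^{-n}\}|$ is bounded by a polynomial in $n$.*

**Proof:** *Necessity.* Consider a geometric program with $k$ variables and ordinary part $Q$. The drawn tuple lies outside the box $\{0,\dots,n+k-1\}^k$ with probability at most $k2^{-n-k}<2^{-n}$. So every output of probability at least $2^{-n}$ is produced by one of the $(n+k)^k$ tuples in the box.

Given $n$ and the number of tuples in the box on which $Q$ halts, we can find all of them. Their total probability $a$ satisfies $a\le\alpha<a+2^{-n}$, so one more bit determines $\alpha{\restriction}n$. This description has length $O(\log n)$.

*Sufficiency for $\alpha<1$.* Take a presentation of $\mu$ with dyadic weights, obtained by expanding all weights in binary and dovetailing. Choose $c\in\mathbb N$ with $2^{K(\alpha\restriction n)}\le(n+2)^c$ for all $n$. By search, find a computable sequence $0=s_0<s_1<\cdots$ with
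$$2^{K(a_{s_t}\restriction n)}\le(n+2)^c\quad\text{for all }n<t.$$
By (K1), the prefix $a_{s_t}{\restriction}n$ takes at most $n+1+(n+2)^c$ values as $t$ varies. Put $\Delta_t=\mu^{[s_{t+1}]}-\mu^{[s_t]}$. An increment $\Delta_t$ of total mass at least $2^{-n}$ changes that prefix, unless it is the first non-zero increment. So only polynomially many increments have mass at least $2^{-n}$.

For each power $2^{-n}$ in the finite binary expansion of each $\Delta_t(x)$, issue a *request* with output $x$, level $n$ and weight $2^{-n}$. The requests can be enumerated, and those with output $x$ have total weight $\mu(x)$. A request of level $n$ needs both an increment of mass at least $2^{-n}$ and an output with $\mu(x)\ge2^{-n}$. Hence there are at most $p(n)$ such requests, for some polynomial $p$.

Choose $\ell$ with $2^{-\ell}\le1-\alpha$, and put $k=\deg p+2$. A tuple of $k$ geometric variables has $\binom{n-1}{k-1}$ values of probability $2^{-n}$. Choose $M\ge\ell$ such that
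$$\binom{n-\ell-1}{k-1}\ge p(n)\quad\text{for all }n>M.$$
Our program draws $M+k$ geometric variables. Testing the first $M$ for zero yields a uniform string $z\in\{0,1\}^M$. Declare $2^{M-\ell}$ of these strings *reserved*. The ordinary part $Q$ acts as follows.

- The finitely many requests of level at most $M$ have total weight at most $\alpha\le1-2^{-\ell}$. A fixed table assigns them disjoint sets of unreserved strings, with $2^{M-n}$ strings for a request of level $n$. If $z$ is assigned to a request, $Q$ returns its output.
- Suppose $z$ is reserved and the last $k$ variables form the lexicographically $i$-th tuple of probability $2^{-(n-\ell)}$, where $n>M$. Then $Q$ waits for the $i$-th request of level $n$ and returns its output.
- In all other cases, $Q$ diverges.

Every request of level $n$ is served with probability exactly $2^{-n}$, so the output subdistribution is $\mu$.

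*Sufficiency for $\alpha=1$.* Delete one term $(x_*,\delta)$ with $\delta>0$ from a presentation of $\mu$. The remainder has the rational mass $1-\delta$, so it satisfies both conditions. By the previous case, a geometric program generates it.

It is decidable whether the ordinary part of this program halts on a given tuple. If the tuple has probability $q$, enumerate halting tuples until their total probability exceeds $1-\delta-q$. The tuple halts iff it has appeared by then. We can therefore replace divergence by the output $x_*$, which restores $\mu$. ∎

For example, draw $i:=\mathsf{Geo}$ and output a string of $i$ fair bits. This program terminates almost surely and has a single round. It has $2^i$ outputs of probability $2^{-2i-1}$, so it is not in $\mathcal{GEO}$.

## 7 Strictness of the Hierarchy

One construction provides all separations, as well as the reductions of the next section.

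**Lemma 8.** *From indices of a lower semicomputable $b\colon\mathbb N\to\mathbb N\cup\{\infty\}$ and of an r.e. set $W$, one can compute a program $P_{b,W}$ with a single possible output whose termination probability $\alpha$ has the following properties.*

*(a) If $m\ge2$ and $m\notin W$, then $K(\alpha{\restriction}n)>n-m$ for all $n\le b(m)$.*

*(b) If $b$ is finite everywhere, the output subdistribution has a presentation with cores satisfying $|F_m|\le1+\sum_{i\le m}2^{b(i)+1}$.*

*(c) If $b$ is finite everywhere and $W$ is cofinite, then $\alpha$ is computable.*

**Proof:** We define a presentation with $x_t=0$ for all $t$ and apply Lemma 2. Let $(m_t,\sigma_t)_{t\ge1}$ be a computable sequence of pairs $(m,\sigma)$ with $m\ge2$ in which each such pair occurs infinitely often. Put $d_0=1/2$. For $t\ge1$, the pair $(m_t,\sigma_t)$ *acts* at time $t$ if

- $\sigma_t$ is a prefix of $a_t$,
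- $\sigma_t$ has appeared in $V_{m_t}$ within $t$ steps, and
- $m_t$ has not appeared in $W$ within $t$ steps.

In that case $d_t=2^{-|\sigma_t|}$, and otherwise $d_t=0$.

An action moves the partial sum beyond the cell of $\sigma_t$, so each pair acts at most once. By (1), the pairs with first component $m$ contribute a total $\beta_m\le2^{-m}$. In particular, by induction on $t$, all partial sums stay at most $1$.

For (a), suppose that $\sigma\in V_m$ is a prefix of $\alpha$. Then it is a prefix of $a_t$ for all large $t$, so $(m,\sigma)$ acts infinitely often. This is a contradiction.

For (b), take $F_m=\{0\}\cup\{t\ge1\mid d_t>0,\ m_t\le m\}$. The weight outside $F_m$ is at most $\sum_{i>m}2^{-i}=2^{-m}$, and $|F_m|\le1+\sum_{i\le m}|V_i|$.

For (c), note that every $\beta_m$ is rational. For $m\in W$, it can be computed by waiting until $m$ appears in $W$. Only finitely many $m$ remain, so $\alpha=1/2+\sum_{m\ge2}\beta_m$ is computable. ∎

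**Theorem 4.** *Let $\mathsf{Prog}$ be the set of all programs. Then*
$$\mathcal{GEO}\subsetneq\mathcal{SEP}_1\subsetneq\mathcal{SEP}_2\subsetneq\dots\subsetneq\mathcal{SEP}\subsetneq\mathcal{FIN}\subsetneq\mathsf{Prog}.$$
*The inclusions remain strict when each class is replaced by the set of termination probabilities of its members.*

**Proof:** We use $P_{b,\emptyset}$ for four choices of $b$. Membership in the larger class follows from Lemmas 8(b), 1(a) and 5, and is trivial in the last case. Non-membership in the smaller class will depend only on $\alpha$.

1. For $b(m)=2m$, the program is in $\mathcal{SEP}_1$. Lemma 8(a) gives $K(\alpha{\restriction}2m)>m$ for $m\ge2$, so Theorem 3 excludes $\mathcal{GEO}$.
2. For $b=B^r$, the program is in $\mathcal{SEP}_{r+1}$. For every computable $g$ and all large $m$, we have $D_\alpha(m)>B^{r-1}(B(m))\ge B^{r-1}(g(m))$. So Theorem 1 excludes $\mathcal{SEP}_r$.
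3. For $b(m)=B^m(m)$, the program is in $\mathcal{FIN}$. Since $B(n)\ge n$ for large $n$, each $r$ satisfies $b(m)\ge B^r(m)$ for all large $m$. As in the previous case, every $\mathcal{SEP}_r$ is excluded.
4. For $b=\infty$, the number $\alpha$ is Martin-Löf random, so Theorem 2 excludes $\mathcal{FIN}$. ∎

## 8 Hardness of Deciding Separability

Finally, we locate the classes in the arithmetical hierarchy, beginning with upper bounds.

**Lemma 9.** *The sets $\mathcal{GEO}$, $\mathcal{SEP}_r$ and $\mathcal{SEP}$ are in $\Sigma^0_3$. The set $\mathcal{FIN}$ is in $\Pi^0_3$.*

**Proof:** Equivalence of programs is a $\Pi^0_2$ property, because
$$\mu_P\le\mu_{P'}\iff\forall x\,\forall s\,\forall n\,\exists s'\colon\ \mu_P^{[s]}(x)<\mu_{P'}^{[s']}(x)+2^{-n}.$$
Being a sampler is also $\Pi^0_2$. It says that for every $n$ and every valuation of the program's finitely many variables, some finite set of terminating runs has probability above $1-2^{-n}$. An existential quantifier over programs of the required shape gives the first claim.

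By Theorem 2,
$$P\in\mathcal{FIN}\iff\forall m\,\exists\sigma\,\exists s\colon\ K(\sigma)\le|\sigma|-m\ \wedge\ \forall t\ge s\colon\ \sigma\text{ is a prefix of }a_t .$$
By (K1), this is a $\Pi^0_3$ condition. ∎

For hardness, let $W_e$ be the domain of $\varphi_e$. The set $\mathcal{COF}=\{e\mid W_e\text{ is cofinite}\}$ is $\Sigma^0_3$-complete under many-one reductions [11].

**Theorem 5.** *The sets $\mathcal{GEO}$, $\mathcal{SEP}$ and $\mathcal{SEP}_r$, for each $r\ge1$, are $\Sigma^0_3$-complete. The set $\mathcal{FIN}$ is $\Pi^0_3$-complete.*

**Proof:** By Lemma 9, only hardness remains. Define
$$f(e)=P_{b,W_e}\ \text{ with }\ b(m)=B^m(m),$$
$$f'(e)=P_{b_e,\emptyset}\ \text{ with }\ b_e(m)=\min\{n\ge m\mid n\notin W_e\},$$
where $\min\emptyset=\infty$.

*Partial correctness.* If $W_e$ is cofinite, then $f(e)$ has a single output and, by Lemma 8(c), a computable termination probability. So $f(e)\in\mathcal{GEO}$ by Theorem 3. Otherwise, Lemma 8(a) gives $D_\alpha(m)>B^m(m)$ for infinitely many $m$. Then $D_\alpha$ lies in no $\mathcal B_j$, and $f(e)\notin\mathcal{SEP}$. Thus $f$ reduces $\mathcal{COF}$ to every set between $\mathcal{GEO}$ and $\mathcal{SEP}$.

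If $W_e$ is not cofinite, then $b_e$ is finite everywhere, and $f'(e)\in\mathcal{FIN}$ by Lemmas 8(b) and 5. Otherwise $b_e(m)=\infty$ for some $m\ge2$. By Lemma 8(a), the termination probability of $f'(e)$ is then Martin-Löf random, so $f'(e)\notin\mathcal{FIN}$. Thus $f'$ reduces the complement of $\mathcal{COF}$ to $\mathcal{FIN}$.

*Total correctness.* The functions $b$ and $b_e$ are lower semicomputable, the latter uniformly in $e$. So $f$ and $f'$ are computable by Lemma 8. ∎

Given Theorem 2, the hardness of $\mathcal{FIN}$ also follows from the $\Sigma^0_3$-hardness of Martin-Löf randomness for left-r.e. sets, due to Kjos-Hanssen, Stephan and Teutsch [8, Corollary 3.6].

## 9 Conclusion

The number of alternations between randomization and computation is a resource with an exact measure: each additional round corresponds to one more iteration of the busy beaver function. A program that needs a bounded number of rounds has that number determined, up to one, by its termination probability. Every program can be arranged to have finitely many rounds almost surely. Requiring this of every run excludes exactly the programs whose termination probability is Martin-Löf random.

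These results concern a fixed initial valuation, and some of our constructions build non-computably chosen finite data into the rewritten program. Further research could ask for a single separated form that works for all inputs, or consider programs with non-determinism.
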